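# Sharp lower bounds for the Hadamard product of an M-matrix and its inverse in terms of strongly connected subdigraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an irreducible nonsingular $M$-matrix of order $n\ge2$, and let $m$ be the least number of arcs in a strongly connected spanning subdigraph of its digraph. If $A^{-1}$ is doubly stochastic, we prove $\operatorname{tr}(A^TA^{-1})\ge m-n+2$, and this is the exact infimum for every irreducible zero pattern. When $A$ tends to an irreducible singular $M$-matrix, the minimum eigenvalue $\tau(A\circ A^{-1})$ converges, and the infimum of its limit over singular matrices with a given pattern is $(m-n+2)/n$. Without either restriction, the Fiedler–Markham bound $2/n$ improves to $2/(2n-m)$, which is best possible for every $n$ and $m$. We also find the infimum of $\tau(A\circ A^{-1})$ for each pattern whose blocks are Hamiltonian. The main tool is a version of Kirchhoff's edge formula for Markov chains that need not be reversible.

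## 1. Introduction

Throughout, $n\ge2$ and $N=\{1,\dots,n\}$. We write $e$ for the all-ones vector, $e_r$ for the $r$th unit vector, and $E_r=e_re_r^T$. Deleting row and column $r$ of $A$ gives $A(r)$. The Hadamard product is $A\circ B=(a_{ij}b_{ij})$.

An $M$-matrix has the form $A=sI-C$ with $C\ge0$ and $s\ge\rho(C)$, where $\rho$ is the spectral radius. Its minimum eigenvalue is $\tau(A)=s-\rho(C)$. The nonsingular $M$-matrices of order $n$ form the set $\mathcal M_n$, and $J_A$ is the Jacobi iteration matrix of $A$.

The digraph $D(A)$ has vertex set $N$ and an arc $(i,j)$ whenever $i\ne j$ and $a_{ij}\ne0$. It is *strong* (strongly connected) exactly when $A$ is irreducible. Cycles are directed and simple. For a strong digraph $D$ on $N$, let

- $m(D)$ be the least number of arcs in a strong spanning subdigraph, called a minimum equivalent digraph of $D$;
- $c(D)$ be the length of a longest cycle.

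We call $D$ *minimally strong* if it has exactly $m(D)$ arcs. A longest cycle can be enlarged to a strong spanning subdigraph by repeatedly attaching a path or cycle with $k\ge1$ new vertices and $k+1$ arcs. Hence
$$n\le m(D)\le 2n-c(D)\le 2n-2. \tag{1.1}$$
Moreover, $m(D)=n$ if and only if $D$ is Hamiltonian.

We need the following standard facts [2, 10].

- **(F1)** Proper principal submatrices of an irreducible $M$-matrix are nonsingular $M$-matrices. Its minimum eigenvalue is simple and has positive left and right eigenvectors.
- **(F2)** If $A\in\mathcal M_n$ is irreducible, then $A^{-1}>0$, and $A\circ A^{-1}\in\mathcal M_n$ has digraph $D(A)$.
- **(F3)** Replacing $A$ by $VAU$, with $U,V$ positive diagonal, changes $A\circ A^{-1}$ by a diagonal similarity.
- **(F4)** If $A\in\mathcal M_n$ and $A^{-1}=(g_{ij})$, then $g_{ij}g_{jk}\le g_{ik}g_{jj}$. Indeed, for $i,k\ne j$ the number $g_{ik}-g_{ij}g_{jk}/g_{jj}$ is an entry of $A(j)^{-1}$.

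A long series of papers, including [9, 11, 13, 19, 21], estimates $\tau(A\circ A^{-1})$ and $\tau(A\circ B^{-1})$ from the entries or from Jacobi spectral radii. We ask what the zero pattern alone forces. Let $D$ be strong and $m=m(D)$. We prove the following.

1. Over all $A\in\mathcal M_n$ with digraph $D$ and doubly stochastic inverse, the infimum of $\operatorname{tr}(A^TA^{-1})$ is exactly $m-n+2$ (Theorem 3.1).
2. Over all singular $M$-matrices $S$ with digraph $D$, the infimum of $\lim_{A\to S}\tau(A\circ A^{-1})$ is exactly $(m-n+2)/n$ (Theorem 4.1).
3. Every $A\in\mathcal M_n$ with digraph $D$ satisfies $\tau(A\circ A^{-1})\ge2/(2n-m)$. No better bound depends only on $n$ and $m$ (Theorem 5.1).

These results rest on a random strong spanning subdigraph constructed in Section 2. The infimum of $\tau(A\circ A^{-1})$ over *all* $A$ with a given digraph is determined here only for certain digraphs, including those with Hamiltonian blocks (Theorem 5.2). The general case is left open in Remark 5.2.

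## 2. A Kirchhoff formula for non-reversible Markov chains

Let $P=(p_{ij})$ be an irreducible stochastic matrix with stationary distribution $\pi$. Let $h_{ij}$ be the mean hitting time of $j$ from $i$, with $h_{ii}=0$, and put
$$x_{ij}=\pi_ip_{ij}(h_{ij}+h_{ji}).$$
If $P$ is reversible, $x_{ij}$ is conductance times effective resistance. Kirchhoff's formula identifies it with the probability that the edge $ij$ lies in a weighted random spanning tree. Summing over edges gives Foster's theorem; see [15].

For general chains, Tetali [17, 18] obtained
$$\sum_{i,j}\pi_ip_{ij}h_{ji}=n-1,\qquad \sum_{i,j}\pi_ip_{ij}h_{ij}\le n-1. \tag{2.1}$$
We determine the infimum of the second sum for every strong digraph. Related minimization problems, for the Kemeny constant and the trace of the fundamental matrix, were solved by Kirkland [12] and by Litvak and Ejov [14].

By a *Laplacian* we mean an irreducible matrix $L=(l_{ij})$ with $Le=L^Te=0$ and $w_{ij}:=-l_{ij}\ge0$ for $i\ne j$. The matrix $\operatorname{diag}(\pi)(I-P)$ is a Laplacian. Every Laplacian is a positive multiple of such a matrix, as one sees by taking $P=I-L/s$ with $s$ large.

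Fix a root $r\in N$. Let $\Gamma=(\gamma_{ij})$ be $L(r)^{-1}$ with a zero row and column inserted at position $r$. Define
$$\ell_i=\sum_{j}l_{ij}\gamma_{ij}=\sum_{j\ne i}w_{ij}(\gamma_{ii}-\gamma_{ij}),\qquad \Phi(L)=\sum_i\ell_i=\operatorname{tr}(L^T\Gamma).$$
These numbers are unchanged when $L$ is multiplied by a positive scalar, and $\ell_r=0$.

**Lemma 2.1.** *Let $L$ be a Laplacian.*

(a) *$L\Gamma=I-e_re^T$, and $(L+\varepsilon E_r)^{-1}=\Gamma+\varepsilon^{-1}ee^T$ for $\varepsilon>0$.*

(b) *Suppose $L=\operatorname{diag}(\pi)(I-P)$. For the chain started at $a$, the expected number of visits to $b$ before it hits $j$ is*
$$\pi_b(\gamma_{ab}-\gamma_{aj}-\gamma_{jb}+\gamma_{jj}). \tag{2.2}$$

(c) *In the setting of* (b), *$h_{ij}+h_{ji}=\gamma_{ii}+\gamma_{jj}-\gamma_{ij}-\gamma_{ji}$ and $\Phi(L)=\sum_{i,j}\pi_ip_{ij}h_{ij}$.*

*In particular, $\Phi(L)$ does not depend on $r$.*

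**Proof.** (a) The first identity holds in the rows other than $r$ by the definition of $\Gamma$. It holds in row $r$ because $e^TL=0$. The second follows by multiplying out.

(b) The claim is trivial if $a=j$ or $b=j$. Otherwise, let $f=\Gamma(e_b-e_j)$. By (a), $Lf=e_b-e_j$. The vector $f-f_je$ satisfies the same equation and vanishes at $j$. Thus the $(a,b)$ entry of $L(j)^{-1}$ is $f_a-f_j$. The required expectation is the $(a,b)$ entry of $((I-P)(j))^{-1}$, which is $\pi_b(f_a-f_j)$.

(c) Summing (2.2) over $b$ gives
$$h_{ij}=(\Gamma\pi)_i-(\Gamma\pi)_j+\gamma_{jj}-\gamma_{ij},$$
which proves the first formula. For every vector $f$ we have $\sum_{i\ne j}w_{ij}(f_i-f_j)=e^TLf=0$. Applying this to $\Gamma\pi$ and to the diagonal of $\Gamma$ proves the second. $\square$

**Theorem 2.1.** *Let $P$ be an irreducible stochastic matrix with digraph $D$, let $L=\operatorname{diag}(\pi)(I-P)$, and let $r\in N$. There is a random strong spanning subdigraph $H$ of $D$, containing a spanning tree $T$ directed away from $r$, such that for every arc $(i,j)$ of $D$,*
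$$\Pr[(i,j)\in H]=x_{ij},\qquad \Pr[(i,j)\in H\setminus T]=w_{ij}(\gamma_{ii}-\gamma_{ij}). \tag{2.3}$$

**Proof.** Run the chain $X_0,X_1,\dots$ from $X_0=r$. Almost surely it traverses every arc of $D$ infinitely often. Let $t_i$ be the time of its first visit to $i$. For $j\ne i$, let $t_{ij}$ be the first time after $t_i$ at which it is at $j$. Define
$$H=\{(i,j):i\ne j,\ X_{t_{ij}-1}=i\},\qquad T=\{(X_{t_j-1},j):j\ne r\}.$$
Thus $(i,j)$ is kept in $H$ when the first journey from $i$ to $j$ ends with that arc. The tree $T$ is the first-entrance tree used by Aldous [1] and Broder [3]. If $(i,j)\in T$, then $t_i<t_j$, so $t_{ij}=t_j$. Hence $T\subseteq H$.

We show by induction on $t$ that $H$ contains a path from $X_t$ to $X_{t+1}$. Write $i=X_t$ and $j=X_{t+1}$, and assume $i\ne j$. Then $t_i\le t$ and $t_{ij}\le t+1$.

- If $t_{ij}=t+1$, the arc $(i,j)$ belongs to $H$.
- If $t_{ij}\le t$, the induction hypothesis applies to every step between times $t_i$ and $t_{ij}$. Concatenating the resulting paths leads from $i$ to $j$ in $H$.

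Every arc of $D$ is traversed, so $H$ is strong and spanning.

For the chain started at $a\ne j$, the probability of first entering $j$ from $i$ is $p_{ij}$ times the expected number of visits to $i$ before hitting $j$. By (2.2), it equals
$$w_{ij}(\gamma_{ai}-\gamma_{aj}-\gamma_{ji}+\gamma_{jj}).$$
Taking $a=i$ and using the strong Markov property at $t_i$, we obtain
$$\Pr[(i,j)\in H]=w_{ij}(\gamma_{ii}-\gamma_{ij}-\gamma_{ji}+\gamma_{jj})=x_{ij}.$$
Taking $a=r$ gives $\Pr[(i,j)\in T]=w_{ij}(\gamma_{jj}-\gamma_{ji})$, which is also valid for $j=r$. Subtraction gives the second formula. $\square$

**Corollary 2.1.** *If $L$ is a Laplacian with digraph $D$, then all $\ell_i$ are nonnegative and*
$$\Phi(L)\ \ge\ \sum_{i\ne r}\min\{1,\ell_i\}\ \ge\ m(D)-n+1. \tag{2.4}$$
*If $D$ is minimally strong, then $\Phi(L)=m(D)-n+1$.*

**Proof.** Let $k_i$ be the number of arcs of $H\setminus T$ leaving $i$. By (2.3), $\mathbb Ek_i=\ell_i$. Choose a spanning tree $T'\subseteq H$ directed towards $r$. The union $T\cup T'$ is strong, so $T'\setminus T$ has at least $m(D)-n+1$ arcs. Their tails are distinct and different from $r$. Therefore
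$$\sum_{i\ne r}\min\{1,k_i\}\ge m(D)-n+1.$$
Taking expectations and using concavity gives (2.4). Also,
$$\Phi(L)=\mathbb E|H|-(n-1), \tag{2.5}$$
where $|H|$ counts arcs. If $D$ is minimally strong, then $H=D$. $\square$

**Theorem 2.2.** *Let $D$ be strong, with arc costs $\omega_{ij}\ge0$. The least cost of a strong spanning subdigraph of $D$ equals*
$$\inf_P\ \sum_{(i,j)\in D}\omega_{ij}\,\pi_ip_{ij}(h_{ij}+h_{ji}),$$
*where $P$ ranges over the stochastic matrices with digraph $D$. In particular,*
$$\inf_P\sum_{i,j}\pi_ip_{ij}h_{ij}=\inf_{D(L)=D}\Phi(L)=m(D)-n+1. \tag{2.6}$$

**Proof.** The weighted sum is the expected cost of $H$, so it is at least the least cost.

For the converse, choose a cheapest strong spanning subdigraph $H_0$ from which no arc can be deleted without destroying strong connectivity. Let $P_0$ and $P_1$ be stochastic matrices with digraphs $H_0$ and $D$. For $P_0$, the random subdigraph always equals $H_0$. Hence $x_{ij}=1$ on $H_0$, and $x_{ij}=0$ elsewhere.

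The numbers $x_{ij}$ are continuous on the set of irreducible stochastic matrices. Letting $t\downarrow0$ in $(1-t)P_0+tP_1$ proves the first assertion. Unit costs, Lemma 2.1(c) and (2.5) give (2.6). $\square$

**Remark 2.1.** For a reversible chain, Kirchhoff's formula already provides a strong spanning subdigraph with arc probabilities $x_{ij}$: take both orientations of each edge of the random tree. Theorem 2.1 shows that this consequence holds without reversibility.

**Example 2.1.** On three states, step forward with probability $p\in(0,1)$ and backward with probability $q=1-p$. The forward and backward hitting times are $(1+q)/(1-pq)$ and $(1+p)/(1-pq)$. Thus
$$\Phi=\frac{1+2pq}{1-pq}.$$
Its range is $(1,2]$, with endpoints given by (2.6) and (2.1).

## 3. A sharp lower bound for the trace of $A^TA^{-1}$

The sum of the entries of $A\circ A^{-1}$ is $\operatorname{tr}(A^TA^{-1})$. Fiedler, Johnson, Markham and Neumann [6] proved that
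$$\operatorname{tr}(A^TA^{-1})\le n\qquad(A\in\mathcal M_n). \tag{3.1}$$
A lower bound requires a normalization. For example, a $2\times2$ matrix with unit diagonal and off-diagonal entries $-a$ and $-1/(2a)$ makes this trace tend to $-\infty$ as $a\to\infty$.

The usual normalization is that $A^{-1}$ be doubly stochastic, or equivalently $Ae=A^Te=e$. By Sinkhorn's scaling theorem, every irreducible $A\in\mathcal M_n$ can be brought to this form by the operation in (F3). We allow the weaker condition $Ae=A^Te\ge0$.

**Lemma 3.1.** *Let $L$ be a Laplacian and $A=L+\operatorname{diag}(d)$, where $d\ge0$ and $d\ne0$. Then $\operatorname{tr}(A^TA^{-1})$ is nondecreasing in each $d_i$.*

**Proof.** The matrix $A$ is irreducibly diagonally dominant, so it belongs to $\mathcal M_n$. Write $G=A^{-1}=(g_{ij})$. Since $\operatorname{tr}(A^TG)=n+\operatorname{tr}((L^T-L)G)$,
$$\frac{\partial}{\partial d_i}\operatorname{tr}(A^TG)=-\big(G(A^T-A)G\big)_{ii}=g_{ii}-\varphi^TA\psi,$$
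where $\varphi=Ge_i$ and $\psi=G^Te_i$. From $A\varphi=e_i$ and $\psi^TA=e_i^T$ we get
$$\varphi^TA\varphi=\psi^TA\varphi=\psi^TA\psi=g_{ii}.$$
Hence the derivative equals $(\varphi-\psi)^TA(\varphi-\psi)$. This is nonnegative because
$$f^TAf=\tfrac12\sum_{j\ne k}w_{jk}(f_j-f_k)^2+\sum_jd_jf_j^2$$
for every real vector $f$. $\square$

**Theorem 3.1.** *Let $A\in\mathcal M_n$ be irreducible with digraph $D$, and suppose $Ae=A^Te\ge0$. Then*
$$\operatorname{tr}(A^TA^{-1})\ge m(D)-n+2. \tag{3.2}$$
*For every strong $D$, the right side is the infimum over all such matrices with digraph $D$. It remains the infimum if $A^{-1}$ is required to be doubly stochastic.*

**Proof.** Write $A=L+\operatorname{diag}(d)$ with $d=Ae$. Then $L$ is a Laplacian. Since $A$ is nonsingular, some $d_r$ is positive. By Lemma 2.1(a), for every $\varepsilon>0$,
$$(L+\varepsilon E_r)\circ(L+\varepsilon E_r)^{-1}=\varepsilon^{-1}L+L\circ\Gamma+E_r. \tag{3.3}$$
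The entries of this matrix sum to $1+\Phi(L)$. Decrease every $d_i$ with $i\ne r$ to zero. Lemma 3.1 and Corollary 2.1 give
$$\operatorname{tr}(A^TA^{-1})\ge1+\Phi(L)\ge m(D)-n+2.$$

For sharpness, take any Laplacian $L$ with digraph $D$. The matrix $A_\varepsilon=I+\varepsilon^{-1}L$ has a doubly stochastic inverse. Put $\Pi=I-ee^T/n$. By Lemma 2.1(a), the restriction of $L$ to $e^\perp$ has inverse $f\mapsto\Pi\Gamma f$. Consequently,
$$(L+\varepsilon I)^{-1}=\frac{ee^T}{n\varepsilon}+\Pi\Gamma\Pi+O(\varepsilon)\qquad(\varepsilon\downarrow0).$$
Since $L^Te=0$ and $\Pi L^T\Pi=L^T$,
$$\operatorname{tr}(A_\varepsilon^TA_\varepsilon^{-1})=\operatorname{tr}\big((L^T+\varepsilon I)(L+\varepsilon I)^{-1}\big)\longrightarrow1+\Phi(L).$$
Now apply (2.6). $\square$

**Remark 3.1.** Under the hypotheses of Theorem 3.1, the inequality $\operatorname{tr}(A^TA^{-1})<3$ forces $D(A)$ to have a Hamiltonian cycle. Conversely, every Hamiltonian digraph carries such a matrix with trace below $3$. Computing the best constant for a given pattern is therefore NP-hard.

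## 4. The minimum eigenvalue of $A\circ A^{-1}$ near a singular $M$-matrix

Xiang [19] proved that, for $A\in\mathcal M_n$ and $\rho=\rho(J_A)$,
$$\tau(A\circ A^{-1})\ge\max\left\{1-\rho^2,\ \frac{1+\rho^{1/(n+2)}}{1+(n-1)\rho^{1/(n+2)}}\right\}. \tag{4.1}$$
The right side tends to $2/n$ as $\rho\to1$. Chauhan, Mondal and Sushmitha [4] recently showed that the left side need not do so. They computed its limit for $A=I-tP$, with $P$ a permutation matrix and $t\uparrow1$.

We compute the limit at every irreducible singular $M$-matrix and minimize it over each pattern.

**Lemma 4.1.** *Let $A$ be an irreducible $M$-matrix and $r\in N$. There are positive diagonal matrices $U,V$ such that*
$$VAU=L+\varepsilon E_r,\qquad \varepsilon=\frac{\det A}{\det A(r)},$$
*where $L$ is a Laplacian with digraph $D(A)$. The matrices $U,V,L$ can be chosen to depend continuously on $A$.*

**Proof.** Define $u,v$ by $u_r=v_r=1$ and $(Au)_i=(A^Tv)_i=0$ for $i\ne r$. As $A(r)$ is nonsingular, these vectors are unique and continuous in $A$. The Schur complement formula gives $Au=A^Tv=\varepsilon e_r$.

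If $A$ is nonsingular, $u$ and $v$ are positive by (F2). If $A$ is singular, they are positive by (F1). Take $U=\operatorname{diag}(u)$ and $V=\operatorname{diag}(v)$. Both the row-sum vector and the column-sum vector of $VAU$ equal $\varepsilon e_r$. $\square$

For singular $S$, denote the resulting Laplacian by $L_S$.

**Theorem 4.1.** *Let $S$ be an irreducible singular $M$-matrix with digraph $D$. Then*
$$\lim_{A\to S,\ A\in\mathcal M_n}\tau(A\circ A^{-1})=\frac{1+\Phi(L_S)}{n}\ \ge\ \frac{m(D)-n+2}{n}. \tag{4.2}$$
*For every strong $D$, the right side is the infimum of this limit over all singular $M$-matrices with digraph $D$. If $D$ is minimally strong, equality holds for every such $S$.*

**Proof.** Matrices sufficiently close to $S$ are irreducible. By Lemma 4.1, (F3) and (3.3), $A\circ A^{-1}$ is similar to
$$\varepsilon^{-1}L+C,\qquad C=L\circ\Gamma+E_r.$$
As $A\to S$, we have $\varepsilon\to0$ and $L\to L_S$. Also, $C$ converges to a matrix whose entries sum to $1+\Phi(L_S)$.

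Let $z>0$ be the eigenvector of $\varepsilon^{-1}L+C$ for $\tau=\tau(A\circ A^{-1})$, normalized by $e^Tz=1$. Since $e^TL=0$, we have $\tau=e^TCz$. In particular, $\tau$ stays bounded, and
$$Lz=\varepsilon(\tau z-Cz)\longrightarrow0.$$
The kernel of $L_S$ is spanned by $e$, so $z\to e/n$. This proves the formula for the limit.

The remaining assertions follow from Corollary 2.1 and (2.6), because $L_S=S$ when $S$ is itself a Laplacian. $\square$

**Corollary 4.1.** *The limit in* (4.2) *equals $2/n$ if and only if $D$ is a cycle of length $n$.*

**Proof.** A cycle is minimally strong and gives $2/n$. Conversely, suppose $\Phi(L_S)=1$. By (2.5), for any root, almost surely every vertex has out-degree one in $H$.

Suppose that $i$ has distinct out-neighbours $j,k$ in $D$, with $j$ at least as close to $i$ as $k$ is. A shortest path from $j$ to $i$ avoids $k$. Start the chain at $i$. With positive probability it steps to $j$, follows that path back to $i$, and then steps to $k$. Both $(i,j)$ and $(i,k)$ then belong to $H$, a contradiction. Thus all out-degrees of $D$ are one. $\square$

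For a strong digraph $D$, define
$$\tau_*(D)=\inf\{\tau(A\circ A^{-1}):A\in\mathcal M_n,\ D(A)=D\}$$
and
$$\kappa(D)=\min_F\frac{m_F-n_F+2}{n_F}.$$
Here $F$ ranges over the strong subdigraphs with $n_F\ge2$ vertices and $m_F$ arcs. A cycle of length $k$ contributes $2/k$, so $0<\kappa(D)\le1$.

**Corollary 4.2.** *Every strong digraph satisfies $\tau_*(D)\le\kappa(D)$.*

**Proof.** Fix $F$ and $\eta>0$. Theorem 4.1 provides a nonsingular $M$-matrix $B$ with digraph $F$ and
$$\tau(B\circ B^{-1})<\frac{m_F-n_F+2}{n_F}+\eta.$$
Extend $B$ by an identity block, and put sufficiently small negative entries on the remaining arcs of $D$. The strict inequality persists by continuity. $\square$

## 5. Lower bounds for the minimum eigenvalue of $A\circ A^{-1}$

Fiedler and Markham [7] conjectured that every $A\in\mathcal M_n$ satisfies
$$\tau(A\circ A^{-1})\ge\frac2n. \tag{5.1}$$
This was proved by Song [16], Yong [20] and Chen [5]. Refinements using the entries appear in [13, 21]. Bounds for $\tau(A\circ B^{-1})$ were given by Huang [11] and by Guo, Li and Leng [9], among others. We now replace $n$ in (5.1) by $2n-m(D(A))$.

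Let $A\in\mathcal M_n$ be irreducible. Write $A^{-1}=(g_{ij})$, $w_{ij}=-a_{ij}$ for $i\ne j$, and $\tau=\tau(A\circ A^{-1})$. Let $y,z$ be positive left and right eigenvectors of $A\circ A^{-1}$ for $\tau$, with $y^Tz=1$. Put
$$\mu_i=y_iz_i,\qquad q_{ij}=y_iw_{ij}g_{ij}z_j\quad(i\ne j).$$
Then $\sum_i\mu_i=1$ and
$$\tau=\sum_i\mu_ia_{ii}g_{ii}-\sum_{i\ne j}q_{ij}. \tag{5.2}$$

A *block* of $D(A)$ is a block of its underlying undirected graph, with the induced arcs. The next lemma is a form of an inequality of Friedland and Karlin [8].

**Lemma 5.1.** *Suppose positive numbers $s_{ij}$, indexed by the arcs, satisfy $\prod_Qs_{ij}\ge\prod_Qg_{ij}$ for every cycle $Q$. Then*
$$\sum_{i\ne j}\mu_iw_{ij}s_{ij}\ge\sum_{i\ne j}q_{ij}. \tag{5.3}$$
*The same statement holds with all arcs and cycles restricted to one block.*

**Proof.** The eigenvector equations give $\sum_jq_{ij}=\sum_jq_{ji}$ for every $i$. Thus $q$ is a nonnegative combination of indicator vectors of cycles. Each cycle lies in one block.

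We have $\mu_iw_{ij}s_{ij}=q_{ij}\xi_{ij}$, where $\xi_{ij}=z_is_{ij}/(z_jg_{ij})$. The product of the $\xi_{ij}$ around a cycle is at least one. By the arithmetic–geometric mean inequality, their sum is at least the length of that cycle. Summing over the cycle decomposition proves (5.3). $\square$

**Theorem 5.1.** *Let $A\in\mathcal M_n$ be irreducible. Put $m=m(D(A))$, $c=c(D(A))$ and $\sigma=2n-2-m$. Then*
$$\tau(A\circ A^{-1})\ge\frac{2}{2n-m}. \tag{5.4}$$
*If $c\ge3$, then moreover*
$$\tau(A\circ A^{-1})\ge\frac{\sigma+c-2}{(c-1)\sigma+c-2}. \tag{5.5}$$
*Bound* (5.4) *is best possible for all $n,m$ with $n\le m\le2n-2$. Bound* (5.5) *is best possible when $\sigma=k(c-2)$ for an integer $k\ge1$ and $n\ge k(c-1)+1$.*

**Proof.** By Lemma 4.1 and (F3), we may assume $A=L+\varepsilon E_r$. Choose $b$ with $\mu_b=\max_i\mu_i$.

*Step 1.* By (3.3), the row sums of $A\circ A^{-1}$ are $1$ in row $r$ and $\ell_i$ in each other row. Apply Lemma 5.1 with $s_{ij}=g_{ij}$. Together with (5.2) and Corollary 2.1, it gives
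$$\tau\ge\mu_r+\sum_{i\ne r}\mu_i\ell_i\ge1-\mu_b\sum_{i\ne r}\big(1-\min\{1,\ell_i\}\big)\ge1-\sigma\mu_b. \tag{5.6}$$

*Step 2.* Put $\theta=1/(c-1)$ and
$$s_{ij}=\theta g_{ji}+(1-\theta)\frac{g_{ii}g_{jb}}{g_{ib}}.$$
The identity $AA^{-1}=I$ yields
$$a_{ii}g_{ii}-\sum_{j\ne i}w_{ij}s_{ij}=\theta+(1-\theta)\delta_{ib}, \tag{5.7}$$
where $\delta_{ib}$ is the Kronecker symbol.

To check the hypothesis of Lemma 5.1, let $f_{ij}=g_{ij}/g_{jj}$. By (F4), $f_{ij}f_{jk}\le f_{ik}$, and $f_{ii}=1$. For a cycle $Q$, it follows that $p:=\prod_Qf_{ij}\le1$. For each arc $(i,j)$ of $Q$, the number $f_{ji}$ is at least the product of $f$ over the other arcs of $Q$. Hence
$$\prod_Qf_{ji}\ge p^{|Q|-1}\ge p^{c-1}.$$
The weighted arithmetic–geometric mean inequality now gives
$$\prod_Qs_{ij}\ge\prod_Qg_{ji}^{\theta}g_{ii}^{1-\theta}=\Big(\prod_Qf_{ji}\Big)^\theta\prod_Qg_{ii}\ge p\prod_Qg_{ii}=\prod_Qg_{ij}.$$
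Lemma 5.1, (5.2) and (5.7) imply
$$(c-1)\tau\ge1+(c-2)\mu_b. \tag{5.8}$$

*Step 3.* If $c=2$, then $\tau\ge1$, which implies (5.4). If $c\ge3$, add $c-2$ times (5.6) to $\sigma$ times (5.8). This proves (5.5). By (1.1), $\sigma\ge c-2$, so
$$(\sigma+c-2)(\sigma+2)-2\big((c-1)\sigma+c-2\big)=\sigma(\sigma-c+2)\ge0.$$
Thus (5.5) implies $\tau\ge2/(\sigma+2)$, which is (5.4).

*Step 4.* For sharpness of (5.4), take one cycle of length $2n-m$ and $m-n$ cycles of length two. Let them share one vertex and be otherwise disjoint. This digraph is minimally strong, with $n$ vertices and $m$ arcs. Corollary 4.2, applied to the first cycle, gives $\tau_*\le2/(2n-m)$.

For (5.5), join $k$ cycles of length $c$ and $n-1-k(c-1)$ cycles of length two in the same way. Here $\sigma=k(c-2)$. The union of the $k$ long cycles gives
$$\tau_*\le\frac{k+1}{k(c-1)+1},$$
which is the right side of (5.5). $\square$

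**Remark 5.1.** Bound (5.4) is strictly better than (5.1) for every non-Hamiltonian strong digraph. Any lower bound for $m$ may be substituted into it. For example, let $\nu$ be the term rank of the off-diagonal part of $A$. A strong spanning subdigraph has an arc in every row and column, so the edge-cover formula gives $m\ge2n-\nu$. Hence $\tau(A\circ A^{-1})\ge2/\nu$.

The theorem also covers reducible matrices and certain pairs of matrices.

**Corollary 5.1.** *Let $A,B\in\mathcal M_n$ satisfy $|a_{ij}|/a_{ii}\le|b_{ij}|/b_{ii}$ for $i\ne j$. Let the strong components $D_k$ of $D(B)$ have orders $n_k$, and put $m_k=m(D_k)$, with $m_k=0$ if $n_k=1$. Then*
$$\tau(A\circ B^{-1})\ge\min_i\frac{a_{ii}}{b_{ii}}\cdot\min_k\frac{2}{2n_k-m_k}.$$

**Proof.** *Case 1: $B$ is irreducible.* Let $\Delta=\operatorname{diag}(a_{ii}/b_{ii})$, so that $A\ge\Delta B$. If $z$ is the positive eigenvector of $B\circ B^{-1}$, then
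$$(A\circ B^{-1})z\ge\tau(B\circ B^{-1})\Delta z.$$
The Collatz–Wielandt inequality and (5.4) give the result.

*Case 2: $B$ is reducible.* The matrices $A$, $B$ and $B^{-1}$ are simultaneously block triangular, with diagonal blocks indexed by the $D_k$. Apply Case 1 to each diagonal block. Those of order one are immediate. $\square$

Next we show that the upper bound in Corollary 4.2 is exact for a class of patterns. The class includes all directed cacti and all symmetric patterns with a connected outerplanar graph.

**Theorem 5.2.** *If $D$ is strong and each of its blocks has a Hamiltonian cycle, then $\tau_*(D)=\kappa(D)$.*

**Proof.** Let $D(A)=D$, and let $K$ be the vertex set of a block. The inverse $\hat A=(\hat a_{ij})$ of $(g_{ij})_{i,j\in K}$ is a Schur complement of $A$. Its off-diagonal entries are those of $A$, since no path leaves a block and re-enters it at a different vertex.

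Choose distinct $a,b\in K$ carrying the two largest values of $\mu$ on $K$. Set $u_i=g_{ia}g_{ib}/g_{ii}$. For $i\in K$, (F4) gives
$$\sum_{j\in K\setminus\{i\}}w_{ij}g_{ij}\frac{u_j}{u_i}\le\frac{g_{ia}}{u_i}\sum_{j\in K\setminus\{i\}}w_{ij}g_{jb}=\hat a_{ii}g_{ii}-\delta_{ib}.$$
The same bound holds with $a$ and $b$ interchanged. Also,
$$\hat a_{ii}g_{ii}=1+\sum_{j\in K\setminus\{i\}}w_{ij}g_{ji}.$$
Lemma 5.1 with $s_{ij}=g_{ij}u_j/u_i$ therefore yields
$$\sum_{i,j\in K,\ i\ne j}(q_{ij}-\mu_iw_{ij}g_{ji})\le\sum_{i\in K\setminus\{a,b\}}\mu_i.$$

Sum over the blocks. By (5.2) and $AA^{-1}=I$, the left sides add up to $1-\tau$. With $U_t=\{i:\mu_i>t\}$, we obtain
$$1-\tau\le\int_0^\infty\sum_K\max\{|K\cap U_t|-2,0\}\,dt. \tag{5.9}$$

Write $\kappa=\kappa(D)$. For any family $\mathcal K$ of blocks with union $W$,
$$\sum_{K\in\mathcal K}(|K|-2)\le(1-\kappa)|W|. \tag{5.10}$$
It suffices to check this for connected families. In that case, the union of one Hamiltonian cycle from each block is strong. It has $\sum|K|$ arcs and $|W|=1+\sum(|K|-1)$ vertices, so the definition of $\kappa$ gives (5.10).

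Apply (5.10) to the blocks meeting $U_t$ in at least three vertices. The integrand in (5.9) is then at most
$$(1-\kappa)|W|-|W\setminus U_t|\le(1-\kappa)|U_t|.$$
Since $\int_0^\infty|U_t|\,dt=1$, we get $\tau\ge\kappa$. Corollary 4.2 gives the reverse inequality for the infimum. $\square$

**Example 5.1.** Let $0<t<1$ and
$$A=\begin{pmatrix}1&-t/2&0&-t/2&0\\0&1&-t&0&0\\-t&0&1&0&0\\0&0&0&1&-t\\-t&0&0&0&1\end{pmatrix}.$$
Its digraph consists of two triangles with a common vertex. Thus $n=5$, $m=6$, $c=3$, and $\rho(J_A)=t$. Put $s=t^3/(1-t^3)$. Direct calculation shows that $\tau(A\circ A^{-1})=1-\lambda$, where $\lambda$ is the positive root of
$$5\lambda+\frac{8\lambda^2}{s}+\frac{4\lambda^3}{s^2}=2.$$
For $t=0.99$, the bounds compare as follows.

| Estimate | Value |
|---|---|
| Fiedler–Markham (5.1) | $0.4000$ |
| Xiang (4.1) | $0.4002$ |
| (5.4) | $0.5000$ |
| (5.5) | $0.6000$ |
| True value | $0.6076$ |

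As $t\uparrow1$, the true value tends to $3/5$, in agreement with Theorem 4.1. For small $t$, bound (4.1) is better than any bound using only this pattern.

**Remark 5.2.** The constant in Theorem 4.1 is not a lower bound for all nonsingular matrices with the given pattern. For a triangle and a 2-cycle sharing one vertex, every limit in (4.2) equals $3/4$, whereas $\tau_*(D)=2/3$. Proper subdigraphs must therefore be taken into account, as in $\kappa(D)$.

We have proved $\tau_*(D)=\kappa(D)$ when all blocks are Hamiltonian. By Theorem 5.1 and Corollary 4.2, it also holds whenever $m(D)=2n-c(D)$, and in particular whenever $c(D)\ge n-1$. We do not know whether it holds for every strong digraph.
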